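# Nested Exchanges: Depth Limits of DeltaFormer with Piecewise-Affine Kernels and Exact Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

One DeltaFormer layer of logarithmic dimension can track exchanges in a flat list. We determine what happens when the items are themselves lists. For nesting depth $m$ and inner lists of length $b$, we show that $m$ layers of logarithmic dimension suffice. If the outer list has length at least $b^{(m+2)^2}$, then $m-1$ layers must cache about $b$ numbers per token, even to reach constant accuracy. "About" hides factors polynomial in $m$, in the feed-forward depth, and in the logarithms of $b$, the feed-forward width and the number of kernel pieces.

The lower bound uses no complexity conjecture and **no bound on the precision** of weights, hidden states or the cache. It assumes piecewise-rational feed-forward maps and piecewise-affine kernels. The latter include the linear and ReLU kernels, rounding on a bounded range, and softmax with quantized logits.

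For exchanges of aligned slices of length at most $S$ in a sufficiently long array, we obtain an optimal cache size of about $S^{1/L}$ at depth $L$, when a token may take several delta steps. The lower bound also applies to reachability in a topologically sorted graph when the source is named last, and to powers of the tracked permutation.

## 1 Introduction

DeltaFormer [1] applies the delta rule in the feature space of a kernel. Its state is never formed explicitly. It is represented by a cache of keys and corrected values. Xu et al. prove that a single layer of dimension $O(\log n)$ can follow any sequence of exchanges among $n$ objects. They also observe that the layer inverts a triangular matrix, and use this to explain its success on graph reachability.

How much state tracking does this implicit representation support? Program execution, one of the motivations in [1], suggests a small change to the task. Allow both of the following instructions:

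```python
a[i], a[j] = a[j], a[i]
a[i][p], a[j][q] = a[j][q], a[i][p]
```

Each instruction still has logarithmic length, and the state is still a permutation. However, the first instruction changes the meaning of the addresses used by the second. We show that DeltaFormer pays one layer for each such level of indirection, unless its cache grows almost in proportion to the length of an inner list.

A lower bound must overcome two difficulties. Information can pass through arbitrarily many tokens within one DeltaFormer layer. In addition, an exact triangular solve produces numbers whose bit length grows with the context, so arguments that count communicated bits do not apply. We handle both by letting each cached vector be an *arbitrary real-valued function of the prefix*, and bounding only what the last token can extract from the cache.

Our contributions are:

- **Exact depth.** We track lists of nesting depth $m$ with $m$ layers. Under Assumptions 1 and 2 below, and for a long enough outer list, $m-1$ layers need a cache nearly linear in the inner length. For polylogarithmic models and suitable inner lengths, this gives the exact depth up to $m=\Theta(\sqrt{\log n/\log\log n})$, where $n$ is the outer length.
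- **A multi-layer lower bound over the reals.** We remove layers one at a time while keeping track of the *dimension* of a real advice vector. Under the same assumptions, this gives the optimal exponent $1/L$ for aligned slice exchanges in long arrays with multi-step layers. It also gives lower bounds for reachability and permutation powers.

## 2 Related Work

**State Tracking.** Delta-rule recurrences represent exchanges by reflections [13, 14]. DeltaFormer reduces the dimension needed from $n$ to $O(\log n)$ [1], and DeltaProduct takes several delta steps per token [12]. Merrill et al. [15] relate linear recurrences to circuit classes. Shakerinava et al. [16] determine the depth that finite-precision diagonal state-space models need for solvable groups. Our construction stacks the mechanism of [1] as a cascade, in the manner of the wreath-product simulations of Liu et al. [17].

**Multi-layer Lower Bounds.** The closest work is by Chen, Peng and Wu [2]. For sequential function composition on $T$ tokens, they show that an $L$-layer decoder with $H$ heads, dimension $d$ and precision $p$ needs $Hdp>T^{2^{-4L}}$. Ye et al. [3] extend this to hybrids with recurrent layers. Both results count bits and reach depth $O(\log\log T)$. We take three ideas from [2]: tables that grow toward the start of the prompt, a final query that contributes to every lookup, and keeping several indistinguishable versions of one table. Geometrically growing blocks go back to Fredman and Saks [11]. Round elimination is due to Miltersen et al. [9], and we use it in an information-theoretic form as in [10].

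**Real Arithmetic.** Kozachinskiy and coauthors [4, 5] use VC dimension to prove infinite-precision lower bounds for one softmax layer. Their results allow exact exponentials, which ours do not. Ours allow many layers. We count sign patterns with Warren's theorem [6, 7], proceeding stage by stage as in [8].

## 3 Method

### 3.1 The Model

A DeltaFormer head [1, Eqs. 8–9] computes

$$
u_t=\alpha_tv_t-\beta_t\sum_{i<t}\kappa_1(k_i,w_t)\,u_i,\qquad 
o_t=\sum_{i\le t}\kappa_2(k_i,q_t)\,u_i. \tag{1}
$$

A model has $L$ layers, each with $H$ heads of dimension $d$. Token-wise maps produce $k_t,w_t,v_t,q_t,\alpha_t,\beta_t$ from the hidden state, and then update the hidden state from the head outputs. A final map turns the last hidden state into an answer. Embeddings are arbitrary, token-wise maps may depend on position, and all arithmetic is exact over $\mathbb R$.

Following [12], we also allow $r$ delta steps per token. A token then contributes $r$ consecutive entries to the recurrence and reads $o_t$ after the last one. The original model has $r=1$. The **cache size per token** is

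$$\mu=2LHrd+1.$$

This counts the keys and corrected values of all layers, together with a constant $1$ used for normalization. Logarithms are to base two.

To describe token-wise maps we use *programs* on real registers. A program of **breadth** $B$ has two kinds of steps.

- A *compute step* appends at most $B$ registers. Each is a quotient of two polynomials of degree at most three in the existing registers.
- A *test step* learns the signs, in $\{-,0,+\}$, of at most $B$ polynomials of degree at most three in the registers.

Coefficients are arbitrary reals, and denominators are nonzero on the runs that occur. The choice of the next step, and any discrete output, may depend arbitrarily on the signs seen so far.

**Assumption 1.** *Each kernel is $f(k^\top q)$, possibly divided by its nonzero sum over the attended entries. The function $f:\mathbb R\to\mathbb R$ has at most $P$ breakpoints and is affine on each open interval they determine.*

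**Assumption 2.** *Each token-wise map, including the final one, is a program with at most $\Lambda$ steps and breadth at most $P$, where $\Lambda,P\ge1$.*

### 3.2 Nested Exchanges

Let $n,b\ge2$. The task $\mathrm{Nest}(n,b,m)$ concerns a nested list of depth $m$. The outer list has length $n$, and every inner list has length $b$. An address of level $\ell\le m$ is an element of $[n]\times[b]^{\ell-1}$. Each item is named by its initial address.

An exchange token gives two distinct addresses of the same level and swaps the items there, together with their contents. The last token gives an address of level $m$. The answer is the name of the item now at that address. The case $m=1$ is the exchange task of [1].

### 3.3 One Layer per Level

**Theorem 1 (construction).** *Let $1\le g\le m$. A DeltaFormer with $\lceil m/g\rceil$ layers, two heads, $r=b^{g-1}$ and $d=O(\log n+m\log b)$ solves $\mathrm{Nest}(n,b,m)$ at every sequence length. It satisfies Assumptions 1 and 2 with $\Lambda=O(1)$ and $P=r\cdot\mathrm{poly}(d)$. In particular, $m$ layers of the original model suffice.*

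For the lower bounds, write

$$\Phi=L^{10}\Lambda^2\log^3(bP).$$

**Theorem 2 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L\ge1$, $b\ge2$ and $n\ge b^{(L+3)^2}$. There is a distribution on inputs of $\mathrm{Nest}(n,b,L+1)$, of one fixed length at most $b^{(L+3)^2}$, such that for every $\varepsilon\in(0,1)$, every $L$-layer DeltaFormer satisfying Assumptions 1 and 2 with accuracy greater than $\varepsilon+1/b$ has*

$$\mu\ \ge\ c\,\varepsilon^4\,b/\Phi. \tag{2}$$

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B and C.

The idea of Theorem 2 is as follows. The input consists of $L+1$ tables, and the answer requires one lookup in each. A finite-precision proof would find many versions of the latest table that lead to *equal* attention queries. Over the reals, no two versions need do so.

We instead find versions whose queries fall on the same kernel pieces against every older key. On these versions, the older cache responds to a given query token through one common affine map. We store that map as advice, together with the cached vectors of each version. This removes one table and one layer. The advice may contain unboundedly many bits, but its dimension is small compared with the next table. Warren's theorem then allows the argument to be repeated.

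**Corollary 1 (exact depth).** *For each constant $C\ge2$ there is $c'>0$ such that the following holds for large $n$. Let $b=\lceil\log^{6C+6}n\rceil$ and $2\le m\le c'\sqrt{\log n/\log\log n}$. Among DeltaFormers satisfying Assumptions 1 and 2 with $\mu,\Lambda,\log P\le\log^Cn$, the least depth that solves $\mathrm{Nest}(n,b,m)$ is exactly $m$.*

*Proof.* Theorem 1 with $g=1$ gives $\mu=O(m\log n)$. For small $c'$ we have $b^{(m+2)^2}\le n$, so Theorem 2 applies with $L=m-1$ and $\varepsilon=1/4$. Here $\Phi=O(\log^{5C+5}n)$, so (2) requires $\mu=\Omega(\log^{C+1}n)$. The proof of Theorem 2 uses only that there are at most $L$ layers, so shallower models are excluded too. ∎

#### 3.3.1 Scope of the Assumptions

Assumption 1 covers the linear and ReLU kernels of [1] exactly, and the rounding kernel on a bounded range. It covers the exponential and softmax kernels when the scalar logit is quantized to $p$ bits, with $P=2^p$. Keys, queries and values can remain arbitrary reals.

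Assumption 2 covers ReLU networks, multiplicative gates, division, rotary embeddings and an argmax output. It also covers coordinatewise quantization followed by an arbitrary lookup table. Since $P$ enters (2) only logarithmically, quasipolynomially many pieces cost only a polylogarithmic factor.

Setting $\beta_t=0$ includes softmax decoders whose hidden states are rounded to $Hdp\ge\log T$ bits between layers. Their logits take at most $2^{O(Hdp)}$ values, so $\log P=O(Hdp)$ and $\Lambda=O(1)$. For these models, (2) gives $Hdp\ge T^{\Omega(1/L^2)}/\mathrm{poly}(L)$ on our task. The exponent in [2], on its task, is $2^{-4L}$.

### 3.4 The Cache Cost of Saving Layers

Let $S=2^j$, and let $N$ be a power of two. Consider an array of $N$ cells. A token may exchange two slices of a common length $2^i\le S$, each starting at a multiple of $2^i$. The last token asks for the content of a cell.

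**Corollary 2 (trade-off).** *Let $1\le L\le j$ and $N\ge S^{L+16}$. With several delta steps per token, $L$ layers solve this task with $\mu=O(LS^{1/L}\log N)$. Every $L$-layer solution satisfying Assumptions 1 and 2 has*

$$\mu=\Omega\!\left(\frac{S^{1/L}}{L^{10}\Lambda^2\log^3(SP)}\right).$$

*Proof.* The task is $\mathrm{Nest}(N/S,2,j+1)$. Put $b=2^{\lfloor j/L\rfloor}$, so that $S^{1/L}/2<b\le S^{1/L}$. Theorem 1 with $g=\lfloor j/L\rfloor+1$ uses at most $L$ layers and $r=b$.

Restricting slice lengths to $1,b,\dots,b^L$ gives $\mathrm{Nest}(N/b^L,b,L+1)$. Theorem 2 applies because $b^{L+(L+3)^2}\le S^{L+16}$. ∎

## 4 Applications

We now return to the two synthetic tasks studied in [1] and change the question asked at the end. Both proofs are in Appendix C.

### 4.1 Powers of the Tracked Permutation

After a sequence of flat exchanges, let $\pi(p)$ be the content of cell $p$. One layer can return $\pi(p)$ for any $p$. Suppose the last token instead gives $j$ and asks for $\pi^j(1)$.

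**Theorem 3.** *Let $L\ge1$ and $b\ge2$. There is a distribution on such inputs, with $j<4b^L$ and at most $b^{(L+3)^2}$ cells and tokens, on which every $L$-layer DeltaFormer satisfying Assumptions 1 and 2 with accuracy greater than $\varepsilon+1/b$ obeys (2).*

### 4.2 Reachability from a Source Named Last

The reachability experiment in [1] fixes the source in advance. Suppose instead that there are $S$ candidate sources. Nodes arrive in topological order, each listing at most two parents. The last token names a candidate and asks whether it reaches the last node.

**Theorem 4.** *Let $L\ge1$, let $b\ge2$ be even, and let $S=b^L$. There is a distribution on such inputs, with at most $b^{(L+3)^2}$ nodes, on which every $L$-layer DeltaFormer satisfying Assumptions 1 and 2 with accuracy greater than $1/2+\varepsilon$ obeys (2).*

If $A$ is the adjacency matrix, the question is whether one entry of $(I-A)^{-1}$ is nonzero. A DeltaFormer layer can apply this inverse to a few vectors chosen in advance. By Theorem 4, that does not give it cheap access to an entry chosen afterwards.

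## 5 Discussion

**Reading the state.** Our proof allows each cached vector to encode its entire prefix. A more accurate triangular solve, or a nonlinear replacement for the delta rule on earlier tokens, therefore cannot avoid the bound. The obstruction is that a cached vector is never revised and the last token consults the cache only $L$ times.

**Steps per token.** For aligned slices, the extra delta steps of [12] are a nearly optimal way to save layers. With $r$ steps per token, $L$ layers handle slices of length about $r^L$. Under our assumptions, no other choice of kernel improves the exponent.

## 6 Limitations

The lower bound does not cover exact exponentials of unquantized real logits, or exact square roots in normalization. Such operations must be replaced by piecewise approximations. The nearly linear bound in $b$ needs a long outer list, which confines Corollary 1 to depth $O(\sqrt{\log n/\log\log n})$. We do not know whether the upper bound of Corollary 2 can be attained with $r=1$. We have not optimized $\Phi$, and we make no claims about training.

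## 7 Conclusion

The exchange construction of DeltaFormer extends to nested lists at a cost of one layer per level. With piecewise-affine kernels, piecewise-rational token-wise maps and a long outer list, saving even one layer requires a cache nearly linear in the inner length, up to the factor $\Phi$. This remains true with exact real arithmetic.

## A Proof of Theorem 1

We first restate the mechanism of [1, Theorem 1] in a form that needs no initialization tokens.

Write addresses digit by digit in binary, padded to $\nu=O(\log n+m\log b)$ bits. Choose $d=200(\nu+1)$ random vectors $g_1,\dots,g_d\in\mathbb F_2^\nu$, and put

$$\chi(p)=d^{-1/2}\big((-1)^{g_j\cdot p}\big)_{j\le d}.$$

The inner product $\chi(p)^\top\chi(p')$ depends only on $p\oplus p'$. For $p\ne p'$, Hoeffding's inequality shows that its absolute value exceeds $1/10$ with probability at most $2e^{-d/200}$. By a union bound, we can fix a choice for which this never happens.

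Let $f$ round to the nearest integer in $[-2,2]$. Use $f(k^\top q)$ for both kernels, with $\alpha_t=\beta_t=1$.

**Lemma 1.** *Suppose slot $y\in\{0,1\}^\nu$ initially contains $y$, and let $\sigma_t(y)$ be its content after $t$ steps. For a step exchanging slots $p,p'$, set $k_t=w_t=\chi(p)-\chi(p')$ and $v_t=p'-p$. For an idle step, set these to zero. Then the query $q_t=\chi(y)$ returns $o_t=\sigma_t(y)-y$.*

### A.1 Proof of Lemma 1

Let $\delta_y$ be the standard basis vector indexed by slot $y$. Put $\xi_t=\delta_p-\delta_{p'}$ for an exchange and $\xi_t=0$ for an idle step. Each logit differs from the corresponding inner product $\xi_i^\top\xi_t$ or $\xi_i^\top\delta_y$ by at most $4/10$. Hence $f$ returns that inner product exactly.

We claim that $\sigma_t(y)=y+\sum_{i\le t}(\xi_i^\top\delta_y)u_i$. This holds for $t=0$, and idle steps preserve it. At an exchange, (1) and the induction hypothesis give

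$$u_t=p'-p-\sum_{i<t}\xi_i^\top(\delta_p-\delta_{p'})u_i=\sigma_{t-1}(p')-\sigma_{t-1}(p).$$

The new term adds $u_t$ to slot $p$ and subtracts it from slot $p'$, which exchanges their contents. ∎

### A.2 Stacking the Layers

Let $\pi_t(p)$ be the name of the item at address $p$ after $t$ tokens. Split the levels into consecutive groups of at most $g$. One layer handles the group $\ell+1,\dots,\ell'$.

Treat the query as a token of level $m+1$ with one operand. We maintain the following invariant: on entering this layer, each token $t$ of level greater than $\ell$ holds $\pi_{t-1}$ of the level-$\ell$ prefixes of its operands. For $\ell=0$ the prefix is empty and names the outer list.

A *slot* is a level-$\ell'$ address $ay$, where $a$ has level $\ell$. Its content $\sigma_t(ay)$ is the name of the item reached by following the digits $y$ from the item *named* $a$. Initially $\sigma_0$ is the identity, and for every level-$\ell$ address $p$,

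$$\pi_t(py)=\sigma_t(\pi_t(p)\,y). \tag{3}$$

An exchange of level at most $\ell$, or greater than $\ell'$, leaves $\sigma$ unchanged. Now consider an exchange of $py$ with $p'y'$ at a level $j$ in the group, where $p,p'$ have level $\ell$. It exchanges the slots

$$\pi_{t-1}(p)\,y\,z\quad\text{and}\quad\pi_{t-1}(p')\,y'z\qquad\text{for each }z\in[b]^{\ell'-j}.$$

These are at most $b^{g-1}$ disjoint pairs, and the token knows them by the invariant. It applies Lemma 1 to them and leaves its other steps idle.

The two heads make identical writes. A token of level greater than $\ell'$ is idle and uses one head per operand to evaluate (3). Such a token does not change $\pi$ at level $\ell'$, so the invariant holds for the next layer. After the last layer, the query holds the answer.

The token-wise maps select and concatenate bit strings according to the token's level, add vectors, and compute parities of at most $\nu$ bits. A parity is a piecewise-linear function of a sum of bits, with at most $\nu$ pieces. All the maps are therefore constant-depth ReLU networks of size $r\cdot\mathrm{poly}(d)$. ∎

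## B Eliminating Layers over the Reals

### B.1 Readers

A *cache* is a list of vectors $C_i\in\mathbb R^\mu$. A *probe* consists of a function $f$ as in Assumption 1, a vector $q$ of $\mu$ registers, and a coordinate $j$. Its result is

$$\sum_i f(C_i^\top q)\,C_i[j]. \tag{4}$$

A **reader** is a program with a third kind of step. A *read* chooses at most $\mu^2$ probes and appends their results to the registers. The reader also receives a discrete query, on which all its choices may depend. Its answer is a function of the query and the signs it has seen.

**Lemma 2.** *Fix the sequence length. Under Assumptions 1 and 2, the answer of a DeltaFormer with at most $L$ layers is computed by a reader with at most $L$ reads, breadth $\mu^2P$, and $O(L(\Lambda+\log\mu))$ steps. The query is the last token. Each earlier token $i$ contributes one cache vector, which depends only on tokens $1,\dots,i$.*

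*Proof.* Let $C_i$ list the constant $1$ and all keys and corrected values of token $i$. The reader starts from the embedding of the last token and simulates each layer as follows.

It first runs the token-wise map. For each head it then needs the sums in (1) over earlier tokens, and their normalizers, for $r$ vectors $w$ and one vector $q$. These require $Hr(r+1)(d+1)\le\mu^2$ probes, so one read suffices.

One test locates the logits between the last token's own entries relative to the breakpoints. A constant number of compute steps then produces, for each head, the system $(I+A)U=V$ for these entries. Here $A$ is an $r\times r$ strictly lower triangular matrix. The identity $(I+A)^{-1}=\prod_{2^j<r}(I+(-A)^{2^j})$ solves it in $O(1+\log r)$ steps. The reader forms the head outputs and runs the next token-wise map. ∎

### B.2 Counting Sign Histories

We use the following consequence of Warren's theorem [6; 7, Corollary 2.1]. If $M\ge D\ge1$, then $M$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(8e\Delta M/D)^D$ patterns in $\{-,0,+\}^M$. Padding the list gives the bound $(8e\Delta M)^D$ for every $M\ge1$.

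**Lemma 3.** *Let $B\ge128$. Run at most $B$ fixed programs without reads on a common initial register vector $\theta\in\Theta\subseteq\mathbb R^D$. Suppose each has breadth $B$ and at most $s$ steps. As $\theta$ varies, the tuple of their sign histories takes at most $B^{5s^2D}$ values.*

*Proof.* The case $D=0$ is immediate. Fix the histories before some step. The registers of each program are then fixed rational functions of $\theta$.

Suppose they have a common denominator $p_0$, with numerators and denominator of degree at most $\Delta$. A cubic in the registers equals $R/p_0^3$ with $\deg R\le3\Delta$. A quotient of two cubics therefore has numerator and denominator of degree at most $3\Delta$. Bringing $B$ such quotients and the old registers to a common denominator gives degree at most $(3B+1)\Delta$. Thus $\Delta\le(4B)^s$ throughout.

A tested expression $R/p_0^3$ has the same sign as $Rp_0$, whose degree is at most $4(4B)^s$. All the programs together test at most $B^2$ expressions in one step. The fixed tuple of histories therefore has at most

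$$\big(32e(4B)^sB^2\big)^D\le B^{(2s+3)D}$$

extensions. Multiplying over $s$ steps proves the lemma. ∎

We write $\|p-p'\|$ for total variation distance and $\mathsf U$ for the uniform law on $[x]$.

**Lemma 4.** *Let $F$ be uniform on $[x]^N$ and independent of a finite random variable $G$. Suppose that, for each value of $G$, a variable $J$ takes at most $2^h$ values. Let $p_a$ be the law of $F(a)$ given $(G,J)$. For a uniform independent $a\in[N]$, we have $\mathbb E\|p_a-\mathsf U\|\le\sqrt{h/N}$.*

*Proof.* The coordinates of $F$ are independent, so

$$\sum_aI(F(a);G,J)\le I(F;G,J)=I(F;J\mid G)\le h.$$

The $a$-th summand is the expected divergence of $p_a$ from $\mathsf U$. Apply Pinsker's inequality and then Jensen's inequality. ∎

### B.3 The Table Problem

Fix $L\ge1$ and $b\ge2$. Put $m=L+1$ and $x=b^{L+3}$. Define

$$\mathcal A_1=\{\varnothing\},\qquad \mathcal A_{\ell+1}=\mathcal A_\ell\times[x]\times[b],\qquad N_\ell=|\mathcal A_\ell|=(xb)^{\ell-1}.$$

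Let $F_\ell:\mathcal A_\ell\to[x]$, for $1\le\ell\le m$, be independent uniform tables.

A *level-$\ell$ query* is an element $(a_\ell,c_{\ell+1},\dots,c_m)$ of $\Gamma_\ell=\mathcal A_\ell\times[b]^{m-\ell}$. It determines

$$z_j=F_j(a_j)\quad(\ell\le j\le m),\qquad a_{j+1}=(a_j,z_j,c_{j+1})\quad(\ell\le j<m). \tag{5}$$

Its target is $\varphi(z_m)$, for a fixed function $\varphi$ on $[x]$. Let $\rho=\max_y|\varphi^{-1}(y)|/x$ be the success probability of the best blind guess.

A **level-$\ell$ scheme** consists of:

- for each $j\ge\ell$, a block of a fixed number, at most $3N_j$, of cache vectors, which is an arbitrary function of $(F_j,\dots,F_m)$;
- an advice vector $\theta\in\mathbb R^D$, which is an arbitrary function of $(F_\ell,\dots,F_m)$;
- a reader for these blocks whose initial registers hold $\theta$.

Its accuracy is taken over the tables and an independent uniform query.

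**Lemma 5 (removing one read).** *Let $\ell<m$, let $K\ge1$ be an integer, and let $B\ge\max\{128,K,6N_m\mu^2P\}$. Suppose a level-$\ell$ scheme has advice dimension $D$, breadth $B$, at most $s$ steps, at most $R\ge1$ reads, and accuracy $\tau$. Then some level-$(\ell+1)$ scheme has breadth $B$, at most $s+2R+1$ steps, at most $R-1$ reads, advice dimension*

$$D'\le K(D+3\mu N_\ell)+xN_\ell+2\mu^3|\Gamma_\ell|, \tag{6}$$

*and accuracy at least*

$$\tau-\sqrt{5s^2D\log B/N_\ell}-\tfrac12\sqrt{x/K}. \tag{7}$$

*Proof.* Write $G=(F_{\ell+1},\dots,F_m)$. Call the blocks $j>\ell$ *old*. Their vectors are determined by $G$.

**Step 1: Record the kernel pieces.** Fix $G$. For each query in $\Gamma_\ell$, run the reader up to its first read. Replace that read by a test comparing $C_i^\top q$ with every breakpoint of $f$, for every probe and every old vector $C_i$, and then stop. A run that halts without reading is left unchanged.

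The old vectors are constants here, so the added test involves at most $6N_m\mu^2P\le B$ affine expressions in the registers. Let $J$ be the tuple of sign histories over all queries. Since $|\Gamma_\ell|\le N_m\le B$, Lemma 3 shows that $J$ takes at most $B^{5s^2D}$ values for each $G$. Let $p_a$ be the law of $F_\ell(a)$ given $(G,J)$. Lemma 4 gives

$$\mathbb E\|p_a-\mathsf U\|\le\sqrt{5s^2D\log B/N_\ell}. \tag{8}$$

For each query, $(G,J)$ determines the functions, register indices and coordinates used in the first read. It also determines the piece of $f$ containing each old logit, where a breakpoint counts as a piece on which $f$ is constant. The old part of the sum (4) is therefore an *affine function of $q$ whose $\mu+1$ coefficients are determined by $(G,J)$*. This function gives the correct value for every $F_\ell$ consistent with $(G,J)$, although $q$ itself may vary with $F_\ell$.

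**Step 2: Build the advice.** Given $G$, sample $J$ from its conditional law. Then sample $F^1,\dots,F^K$ independently from the law of $F_\ell$ given $(G,J)$. For each $(a,z)\in\mathcal A_\ell\times[x]$, choose $\iota(a,z)$ uniformly from $\{i:F^i(a)=z\}$. If this set is empty, put $\iota(a,z)=1$.

The new advice lists, in a fixed layout:

1. for each $i$, the advice and the block-$\ell$ vectors of the given scheme on tables $(F^i,G)$;
2. the table $\iota$;
3. the affine coefficients from Step 1, for each query in $\Gamma_\ell$ and each probe.

Since $\mu^2(\mu+1)\le2\mu^3$, this proves (6). The new cache consists of the old blocks.

**Step 3: Build the reader.** A query in $\Gamma_{\ell+1}$ can be written as $(a,z,\mathbf c)$ with $(a,\mathbf c)\in\Gamma_\ell$. The new reader learns $i=\iota(a,z)$ with one test of $K$ thresholds. It then simulates the given reader on query $(a,\mathbf c)$ and tables $(F^i,G)$, starting from the $i$-th stored advice.

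At each simulated read, one test locates the logits of the stored block-$\ell$ vectors relative to the breakpoints. These logits are quadratic in the registers. After the test, the block's contribution to (4) is a known cubic in the registers.

At the first read, the old contribution is given by the stored affine function. At later reads it is obtained by an actual read. In both cases one compute step forms the total. The simulation is exact, saves one read, and adds at most $2R+1$ steps.

**Step 4: Bound the loss.** Let $E$ be the event that $F^i(a)=z$ and the given reader is correct on tables $(F^i,G)$ and query $(a,\mathbf c)$. On $E$ the two targets agree by (5), so the new reader is correct.

In the actual experiment, $z$ is uniform and $i=\iota(a,z)$. Compare it with an experiment in which $i$ is uniform in $[K]$ and $z=F^i(a)$. In that experiment $(F^i,G)$ has the original law of the tables, so $\Pr(E)=\tau$.

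Condition on $G,J,F^1,\dots,F^K,a,\mathbf c$. The two laws of $z$ are $\mathsf U$ and the empirical law $\hat p_a$ of $F^1(a),\dots,F^K(a)$. For $z$ in the support of $\hat p_a$, the law of $i$ given $z$ is the same in both experiments. Hence the actual probability of $E$ is at least $\tau-\mathbb E\|\hat p_a-\mathsf U\|$.

Given $(G,J,a)$, the variance bound for a sample mean and Cauchy–Schwarz yield

$$\mathbb E\|\hat p_a-p_a\|\le\tfrac12\sum_z\sqrt{p_a(z)/K}\le\tfrac12\sqrt{x/K}.$$

Together with (8), this proves (7) for randomized advice. The new reader does not depend on the sampling. For each $G$, fix an outcome that maximizes its accuracy. The advice is then a function of $G$. ∎

### B.4 The Lower Bound for Readers

**Proposition 1.** *Let $\varepsilon\in(0,1)$. Suppose a level-1 scheme without advice has at most $L$ reads, at most $s$ steps, breadth $\mu^2P$, and accuracy greater than $\rho+\varepsilon$. Then*

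$$\mu=\Omega\!\left(\frac{\varepsilon^4b}{L^6(s+L^2)^2\log(bP)}\right).$$

*Proof.* Set

$$\eta=1/\lceil3L/\varepsilon\rceil,\qquad K=x/\eta^2,\qquad B=Pb^{(L+2)^2},\qquad\lambda=5(s+3L^2)^2\log B.$$

Since $\eta\ge\varepsilon/(4L)$, it suffices to rule out

$$\mu\le\eta^4b/(6\lambda). \tag{9}$$

Assume (9). Then $\mu\le b/6$ and $K\le xb$. As $B=Pb^4N_m$, the condition on $B$ in Lemma 5 holds. Also $2\mu^3|\Gamma_\ell|\le b^3b^LN_\ell=xN_\ell$.

Apply Lemma 5 with $R=L,L-1,\dots,1$. The number of steps never exceeds $s+L^2+2L\le s+3L^2$. We claim that the advice dimensions satisfy

$$D_\ell\le\eta^2N_\ell/\lambda.$$

This holds for $D_1=0$. If it holds at level $\ell$, then $D_\ell\le N_\ell$, and (6) and (9) give

$$D_{\ell+1}\le xN_\ell\Big(\frac{4\mu}{\eta^2}+2\Big)\le\frac{6\mu}{\eta^2b}N_{\ell+1}\le\frac{\eta^2}{\lambda}N_{\ell+1}.$$

By (7), each application loses at most $3\eta/2$ in accuracy.

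The final scheme has level $m$ and no reads. Its answers are determined by its tuple $J$ of sign histories, which takes at most $2^{\lambda D_m}$ values by Lemma 3. Lemma 4, with constant $G$, bounds its accuracy by $\rho+\eta$. The original accuracy was therefore at most $\rho+\eta+3L\eta/2\le\rho+\varepsilon$, a contradiction. ∎

## C Proofs of Theorems 2–4

In each case we encode the table problem as blocks $m,m-1,\dots,1$, in that order, followed by one query token. Block $\ell$ depends only on $F_\ell$ and has a fixed length at most $3N_\ell$. The query token depends only on $\mathbf c=(c_2,\dots,c_m)$. The correct answer determines $\varphi(z_m)$ through a fixed map. The total length is at most $6N_m\le b^{(L+3)^2}$.

Given such an encoding, Lemma 2 turns a DeltaFormer into a level-1 scheme without advice. If $\mu>b$, then (2) is immediate. Otherwise $s=O(L(\Lambda+\log b))$, and Proposition 1 gives (2) whenever the accuracy exceeds $\rho+\varepsilon$. It remains to give the encodings.

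### C.1 Nested Exchanges

Take $\varphi(z)=z$, so $\rho=1/x\le1/b$. Reserve outer position $1$. Give each pair $(a,z)\in\mathcal A_\ell\times[x]$, for every $\ell$, its own further outer position. This uses at most $3xN_m\le b^{(L+3)^2}$ positions.

Let $\mathrm{src}(a,z)$ be the first level-$\ell$ address within that position. Define

$$\mathrm{dst}(\varnothing)=1,\qquad\mathrm{dst}(a,z,c)=\mathrm{src}(a,z)\,c.$$

For each $a\in\mathcal A_\ell$, block $\ell$ exchanges $\mathrm{dst}(a)$ with $\mathrm{src}(a,F_\ell(a))$. The addresses used in one block have level $\ell$ and are pairwise distinct. The query is $1\,c_2\cdots c_m$.

Trace the queried address backward in time. Undoing block $\ell$ changes

$$\mathrm{dst}(a_\ell)\,c_{\ell+1}\cdots c_m\quad\text{into}\quad\mathrm{src}(a_\ell,z_\ell)\,c_{\ell+1}\cdots c_m.$$

For $\ell<m$, the latter equals $\mathrm{dst}(a_{\ell+1})\,c_{\ell+2}\cdots c_m$. The answer is thus $\mathrm{src}(a_m,z_m)$, which determines $z_m$. This proves Theorem 2. ∎

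### C.2 Powers

Again take $\varphi(z)=z$. Use one cell $h_a$ for each $a\in\mathcal A_\ell$ and one cell $g_{a,z}$ for each $(a,z)\in\mathcal A_\ell\times[x]$, for every $\ell$, with $h_\varnothing=1$. There are at most $4xN_m\le b^{(L+3)^2}$ cells.

Block $m$ opens with fixed exchanges that create, for every $\ell<m$ and $(a,z)\in\mathcal A_\ell\times[x]$, the cycle

$$g_{a,z}\to h_{(a,z,1)}\to\cdots\to h_{(a,z,b)}\to g_{a,z}.$$

This takes at most $2N_m$ exchanges. Call the resulting permutation $\pi_0$. After this opening, each block $\ell$ exchanges the contents of $h_a$ and $g_{a,F_\ell(a)}$ for all $a\in\mathcal A_\ell$. These pairs are disjoint.

Put $t_m=2$ and $t_\ell=2+bt_{\ell+1}$. We claim that the $\pi$-orbit starting at $h_a$, for $a\in\mathcal A_\ell$, makes a tour of $t_\ell$ cells ending at $g_{a,F_\ell(a)}$, and then moves to $\pi_0(h_a)$.

At level $m$ this holds because $\pi_0$ fixes $g_{a,F_m(a)}$. At a level $\ell<m$, put $z=F_\ell(a)$. By induction, the orbit visits $h_a$, then the tours of $h_{(a,z,1)},\dots,h_{(a,z,b)}$, and then $g_{a,z}$, whose image is $\pi_0(h_a)$. This proves the claim.

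The tour lengths do not depend on the tables. Hence $\pi^{j(\mathbf c)}(1)=g_{a_m,z_m}$ for a fixed function $j(\mathbf c)<t_1\le4b^L$. Using $j(\mathbf c)$ as the query proves Theorem 3. ∎

### C.3 Reachability

Take $\varphi(z)=z\bmod2$. Since $b$ is even, $\rho=1/2$. The graph has the following nodes.

- There is a source $s_{\mathbf c}$ for each $\mathbf c\in[b]^L$.
- For $a\in\mathcal A_m$, let $\mathbf c(a)$ be its list of $[b]$-coordinates. The node $h_a$ has parent $s_{\mathbf c(a)}$ if $F_m(a)$ is odd, and no parent otherwise.
- For $\ell<m$ and $(a,z)\in\mathcal A_\ell\times[x]$, a fixed binary tree of $b-1$ new nodes collects $h_{(a,z,1)},\dots,h_{(a,z,b)}$ into its root $g_{a,z}$.
- For $\ell<m$ and $a\in\mathcal A_\ell$, the node $h_a$ has the single parent $g_{a,F_\ell(a)}$.

Block $\ell$ lists the nodes $h_a$ with $a\in\mathcal A_\ell$, followed by the trees collecting them. Block $m$ also opens with the sources. This order is topological, block $\ell$ has at most $3N_\ell$ nodes, and the last node is $h_\varnothing$.

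Among the nodes $h_a$ with $a\in\mathcal A_m$, the ancestors of $h_\varnothing$ are exactly those given by (5), one for each $\mathbf c$. Only the one for $\mathbf c$ can have $s_{\mathbf c}$ as its parent. Thus $s_{\mathbf c}$ reaches $h_\varnothing$ exactly when $z_m$ is odd. This proves Theorem 4. ∎
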